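# A pigeonhole proof of convergence for extended level bundle methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of de Oliveira's convergence theorem for extended level bundle methods in nonsmooth convex mixed-integer programming. The setting is that of the original result: finite-valued convex functions with an exact oracle, a feasible problem over a bounded set, a valid initial lower bound, and iterates chosen arbitrarily in the level sets. One monotone potential accounts for both bundle reductions and lower-bound updates. When this potential is attached to the iterate as an extra coordinate, the optimality certificate is bounded by the distance between the current state and any earlier one. Convergence then follows from the pigeonhole principle, which also yields an explicit iteration bound.

**Keywords** Mixed-integer programming · Level bundle method · Nonsmooth optimization · Convergence analysis

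## 1 Introduction

Cutting-plane methods are a natural choice for mixed-integer nonlinear programming (MINLP) when the functions are convex, possibly nonsmooth, and accessible only through an oracle. We consider the problem

$$f_{\min}:=\inf_{x\in X} f(x)\quad\text{s.t.}\quad c(x)\le 0, \tag{1}$$

where $f,c:\mathbb R^n\to\mathbb R$ are convex, $X\subset\mathbb R^n$ is bounded, and some $x\in X$ satisfies $c(x)\le0$. In applications $X$ is a mixed-integer set, but the convergence proof needs nothing about $X$ beyond boundedness.

Kelley's method [5] was carried over to MINLP by Westerlund and Pettersson [12]. Level regularization was introduced for continuous problems by Lemaréchal, Nemirovskii and Nesterov [7], and constrained variants were studied by van Ackooij and de Oliveira [10]. De Oliveira [1] combined the two lines of work in the *extended level bundle methods*. Level regularization has since been used in Benders decomposition [11] and in outer approximation [6]. Conditions under which a cutting-plane method may discard cuts go back to Topkis [9] and to Eaves and Zangwill [2].

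The main result of [1], its Theorem 1, states that the method converges however the iterates are selected in the level sets. Its proof divides the run into cycles and has three stages:

- If there are infinitely many cycles, the certificate tends to zero. This is shown separately for infinitely many and for finitely many empty level sets.
- The iterates within one cycle are separated from each other.
- An infinite cycle is ruled out by contradiction, through accumulation points.

We replace these stages with one inequality, valid for any two moments of the run, and one application of the pigeonhole principle. The argument is direct. It needs no decomposition into cycles, no distinction between events that occur finitely or infinitely often, no geometric decay and no subsequences.

The one-step estimates behind the inequality are known, and we derive them afresh. The estimate obtained from a retained cut is essentially Kelley's [5]; see [10, Lemma 3] and [1, Lemma 2] for level methods. The progress made at a bundle reduction or at an empty level set is observed in [1, Lemma 1]. Counting separated iterates is also a familiar device; see for instance [3, § 4]. What we add is to merge the two kinds of progress into one potential and to treat that potential as a coordinate of the iterate, so that separation holds over the entire run.

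Section 2 recalls the algorithm and proves the theorem. Section 3 reads an iteration bound off the proof, and Section 4 closes with some comments.

## 2 Setting and algorithm

At each iterate $x^j\in X$ an oracle returns $f(x^j)$, $c(x^j)$ and subgradients $g_{\rm f}^j\in\partial f(x^j)$, $g_{\rm c}^j\in\partial c(x^j)$. A bundle $\mathcal B\subset\{0,\dots,k\}$ determines the models

$$\check f(x):=\max_{j\in\mathcal B}\{f(x^j)+\langle g_{\rm f}^j,x-x^j\rangle\},\qquad \check c(x):=\max_{j\in\mathcal B}\{c(x^j)+\langle g_{\rm c}^j,x-x^j\rangle\},$$

which satisfy $\check f\le f$ and $\check c\le c$ by convexity. Given the current lower bound $f_{\rm low}$, the optimality certificate is

$$\mathtt O:=\min_{j\le k}\ \max\{f(x^j)-f_{\rm low},\ c(x^j)\}, \tag{2}$$

and $x_{\rm best}$ denotes an iterate attaining the minimum. For a parameter $\gamma\in(0,1)$, the level and the level set are

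$$f_{\rm lev}:=f_{\rm low}+\gamma\,\mathtt O,\qquad \mathbb X:=\{x\in X:\ \check f(x)\le f_{\rm lev},\ \check c(x)\le0\}. \tag{3}$$

A point $x\in X$ is a *$\delta$-solution* of (1) if $f(x)\le f_{\min}+\delta$ and $c(x)\le\delta$.

The following is Algorithm 1 of [1]. We omit the stability function and center, whose only role is to select a point of $\mathbb X$.

**Algorithm 1 (Extended level bundle method)**

- **Step 0.** Take $\gamma\in(0,1)$, $\delta_{\rm Tol}\ge0$, $x^0\in X$ and a real number $f_{\rm low}=f^0_{\rm low}\le f_{\min}$. Query the oracle at $x^0$. Put $k\leftarrow0$ and $\mathcal B\leftarrow\{0\}$, and let the reference value $r$ be the certificate (2).
- **Step 1.** Compute $\mathtt O$ from (2). If $\mathtt O\le\delta_{\rm Tol}$, return $x_{\rm best}$.
- **Step 2.** If $\mathtt O\le(1-\gamma)r$, put $r\leftarrow\mathtt O$ and replace $\mathcal B$ with any subset of $\{0,\dots,k\}$ containing $k$.
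- **Step 3.** Form $f_{\rm lev}$ and $\mathbb X$ from (3).
- **Step 4.** If $\mathbb X=\emptyset$, put $f_{\rm low}\leftarrow f_{\rm lev}$ and $r\leftarrow\mathtt O$, and return to Step 1. Otherwise pick any $x^{k+1}\in\mathbb X$.
- **Step 5.** Query the oracle at $x^{k+1}$.
- **Step 6.** Add $k+1$ to $\mathcal B$, increase $k$ by one and return to Step 1.

In [1] the reference value $r$ is written $\mathtt O_{k(\ell)}$. After an empty level set, that symbol can mean the certificate either before or after its recomputation in Step 1. The proofs below hold word for word under both readings.

*Remark 1* The lower bound never decreases and never exceeds $f_{\min}$. It changes only when $\mathbb X=\emptyset$, and then it grows by $\gamma\mathtt O>0$. In that event every feasible $x$ has $\check c(x)\le0$ and lies outside $\mathbb X$, so $f_{\rm lev}<\check f(x)\le f(x)$. Hence $f_{\rm lev}\le f_{\min}$.

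It follows from (2) that $\mathtt O$ never increases. Also $\mathtt O\ge0$, since each $x^j$ has $c(x^j)>0$ or $f(x^j)\ge f_{\min}\ge f_{\rm low}$. The value $r$ is only ever overwritten by the current certificate, so it too is nonnegative and never increases. □

*Remark 2* There is a constant $\Lambda>0$ bounding the Euclidean norms of all subgradients of $f$ and $c$ at points of $X$. Indeed, for $h\in\{f,c\}$ and $0\ne g\in\partial h(x)$, the subgradient inequality gives $\|g\|\le h(x+g/\|g\|)-h(x)$. The right-hand side is bounded for $x\in X$, because finite convex functions on $\mathbb R^n$ are continuous [8, Corollary 10.1.1] and therefore bounded on bounded sets. □

### 2.1 Convergence analysis

A *pass* runs from one execution of Step 1 to the next, or to termination. We number the passes $t=0,1,2,\dots$, so that those with an empty level set are counted too. Let $y_t$, $a_t$, $o_t$, $r_t$ be the values of $x^k$, $f_{\rm low}$, $\mathtt O$, $r$ at the stopping test of pass $t$, and define the potential

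$$P_t:=a_t-r_t .$$

By Remark 1, both $a_t$ and $-r_t$ are nondecreasing, and $P_0\le P_t\le f_{\min}<\infty$.

**Lemma 1** *Any two passes $s<t$ of Algorithm 1 satisfy*

$$o_t\ \le\ \max\Big\{\frac{P_t-P_s}{\gamma},\ \frac{\Lambda\,\|y_t-y_s\|}{1-\gamma}\Big\}. \tag{4}$$

*Proof* Suppose that in some pass $u$ with $s\le u<t$ the level set is empty or the test of Step 2 succeeds. An empty level set gives $a_{u+1}-a_u=\gamma o_u$. A successful test gives $r_{u+1}\le o_u\le(1-\gamma)r_u$, so $r_u-r_{u+1}\ge\gamma r_u\ge\gamma o_u$. Either way, $P_t-P_s\ge\gamma o_u\ge\gamma o_t$.

Otherwise, write $y_s=x^j$. The bundle always contains the newest index, and nothing is removed from it in passes $s,\dots,t-1$. So the point $y_t$, picked in the level set of pass $t-1$, satisfies both cuts generated at $y_s$:

$$f(y_s)-a_{t-1}\le\gamma o_{t-1}+\langle g_{\rm f}^j,y_s-y_t\rangle,\qquad c(y_s)\le\langle g_{\rm c}^j,y_s-y_t\rangle .$$

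By (2), the larger of the two left-hand sides is at least $o_{t-1}$. Hence $o_{t-1}\le\gamma o_{t-1}+\Lambda\|y_t-y_s\|$, and (4) follows because $o_t\le o_{t-1}$. □

**Theorem 1** *Let $f,c:\mathbb R^n\to\mathbb R$ be convex, let $X$ be bounded, let (1) be feasible, and let $f^0_{\rm low}\le f_{\min}$. Whatever choices are made in Steps 2 and 4, the following hold.*

*(i) If $\delta_{\rm Tol}=0$, then either Algorithm 1 stops with a zero certificate and an optimal solution, or its certificates converge to zero.*

*(ii) If $\delta_{\rm Tol}>0$, then Algorithm 1 stops after finitely many passes with a $\delta_{\rm Tol}$-solution of (1).*

*Proof* Fix $\varepsilon>0$. Cover $X$ by finitely many sets of diameter at most $(1-\gamma)\varepsilon/\Lambda$, and cover $[P_0,f_{\min}]$ by finitely many intervals of length at most $\gamma\varepsilon$. Call the product of such a set and such an interval a *cell*. Every state $(y_t,P_t)$ lies in a cell. If that cell contains the state of an earlier pass, then $o_t\le\varepsilon$ by (4). Therefore

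$$\#\{t:\ o_t>\varepsilon\}\ \le\ \text{number of cells}\ <\ \infty. \tag{5}$$

Since $\varepsilon$ is arbitrary, $o_t\to0$ in every infinite run. In particular the run is finite when $\delta_{\rm Tol}>0$. On termination we have $0\le\mathtt O\le\delta_{\rm Tol}$, so (2) gives $f(x_{\rm best})\le f_{\rm low}+\delta_{\rm Tol}\le f_{\min}+\delta_{\rm Tol}$ and $c(x_{\rm best})\le\delta_{\rm Tol}$. □

*Remark 3* Theorem 1 is Theorem 1 of [1], with two points made explicit.

First, feasibility of (1) is used in [1] in the form $f_{\min}<\infty$, and it cannot be dropped. For $X=\{0\}$, $f\equiv0$, $c\equiv1$ and $f^0_{\rm low}=0$, the certificate always equals $1$.

Second, $\Lambda$ has to bound subgradients, which a Lipschitz constant on $X$ alone, as in [1, (10)], need not do. For example, $f(x)=x(x-1)$ is constant on $X=\{0,1\}$ but has slopes $\pm1$ there. Remark 2 supplies a suitable constant with no further hypothesis. □

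## 3 Counting iterations: the mixed-integer case

No iteration bound is stated in [1]. Here one comes from counting the cells in (5). Put $\Delta:=f_{\min}-P_0=f_{\min}-f^0_{\rm low}+o_0$.

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $X\subset Z\times Q$, where $Z\subset\mathbb Z^p$ has $M$ elements and $Q\subset\mathbb R^q$ is a cube of side $D$. If $\delta:=\delta_{\rm Tol}>0$, then the number of passes in which Algorithm 1 does not stop is at most*

$$M\Big(1+\frac{\Delta}{\gamma\delta}\Big)\Big(1+\frac{\Lambda D\sqrt q}{(1-\gamma)\delta}\Big)^{q}.$$

*Proof* Apply (5) with $\varepsilon=\delta$, and let $\rho:=(1-\gamma)\delta/\Lambda$. The interval $[P_0,f_{\min}]$ is covered by $1+\lfloor\Delta/(\gamma\delta)\rfloor$ intervals of length $\gamma\delta$. Dividing each edge of $Q$ into $1+\lfloor D\sqrt q/\rho\rfloor$ equal parts gives subcubes of diameter at most $\rho$. Take one copy of each subcube for each element of $Z$. □

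The factor $M$ may be exponential in the dimension, and no rule for choosing iterates avoids this in general. To see it, we adapt the example given for outer approximation by Hijazi, Bonami and Ouorou [4]. Take

$$X=\{0,1\}^n,\qquad f(x)=\sum_{i=1}^n\big(x_i-\tfrac12\big)^2,\qquad c\equiv-1,\qquad f^0_{\rm low}=\tfrac n4-1,\qquad \delta_{\rm Tol}<1.$$

The objective equals $n/4$ on $X$, and the cut generated at a vertex $v$ has the value $n/4-\|w-v\|_1$ at a vertex $w$. Until a level set is empty, the certificate equals $1$, the test of Step 2 fails, and $\mathbb X$ consists exactly of the unvisited vertices. The oracle is therefore called at all $2^n$ of them.

## 4 Concluding remarks

For a feasible convex problem over a bounded set, convergence of the extended level bundle method comes down to inequality (4). While the certificate exceeds $\varepsilon$, the state $(x^k,f_{\rm low}-r)$ cannot come close to any earlier state, and a bounded region has room for only finitely many such states.

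The proof makes no use of the stability function or center, so it covers every variant proposed in [1]. For the same reason it does not explain the practical gains from regularization reported there. Corollary 1 is only a worst-case guarantee, common to all the variants.
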